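# Low-Rank Matrix Completion without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Narasimhan's theorem that nuclear norm minimization completes an $n\times n$ positive semidefinite matrix of rank $r$ and coherence $\mu_0$ from $O(\mu_0rn\log n\log\log n)$ random entries. The proof does not use semidefiniteness, and it yields the optimal bound $O(\mu_0rn\log n)$ recently obtained by Hariri and by Yan et al. No dual certificate is constructed. We bound all feasible perturbations at once by symmetrization, using weights defined by one nonnegative linear equation. The only probabilistic result quoted without proof is the tail bound for a sum of fixed matrices with random signs.

## 1 Introduction

In collaborative filtering and related problems, a few entries of a low-rank matrix are known and the rest must be inferred. A standard method is to choose, among all matrices that fit the data, the one with the smallest nuclear norm, or sum of singular values [1].

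Candès and Recht [2] proved that this convex program can recover the matrix exactly, and Candès and Tao [3] brought the number of entries to within polylogarithmic factors of $rn$. Gross [4] and Recht [5] shortened the analysis with the golfing scheme, and Chen [6] showed that $O(\mu_0rn\log^2n)$ entries suffice under a coherence bound alone. For positive semidefinite matrices, Narasimhan [7] gave the bound $O(\mu_0rn\log n\log\log n)$. For general matrices, Ding and Chen [8] obtained $O(\mu_0rn\log n\log(2\mu_0r))$. In 2026, Hariri [9] and Yan et al. [10] reached $O(\mu_0rn\log n)$.

This report proves the theorem of [7], in the stronger form of [9, 10], by a simpler argument.

A matrix concentrated on a few entries cannot be recovered from a small sample. The following quantity from [2] excludes such matrices.

**Definition 1.1 (Coherence).** If $U\subseteq\mathbb R^n$ is an $r$-dimensional subspace with orthogonal projection $\mathbf P_U$, its coherence is

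$$\mu(U)=\frac nr\max_i\|\mathbf P_U\mathbf e_i\|^2. \tag{1.1}$$

Since $\mathbf P_U$ has trace $r$, the coherence is at least $1$. We prove the following.

**Theorem 1.2.** *Let $n\ge2$ and $0<\delta<1$. Let $\mathbf M$ be a real $n\times n$ matrix of rank $r\ge1$ whose row and column spaces have coherence at most $\mu_0$. Let $\Omega$ be a uniformly random set of $m$ positions, where*

$$m\ge 2^{12}\mu_0rn\log(10n^3/\delta). \tag{1.2}$$

*Then, with probability at least $1-\delta$, the matrix $\mathbf M$ is the unique solution of*

$$\text{minimize }\|\mathbf X\|_*\quad\text{subject to }X_{ij}=M_{ij},\ (i,j)\in\Omega. \tag{1.3}$$

For $\delta=n^{-\beta}$ with any fixed $\beta>0$, the right side of (1.2) is $O(\mu_0rn\log n)$. The theorem therefore contains the main theorem of [7]. It dispenses with the factor $\log\log n$, with semidefiniteness, and with the entrywise assumption called **A1** there. (In [7], formula (1.1) is printed without the square. That reading only strengthens the hypothesis, since $\|\mathbf P_U\mathbf e_i\|\le1$.) The order $\mu_0rn\log n$ matches the lower bound of [3].

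The proofs in [2–10] construct a dual certificate, and their main difficulty is to bound repeated applications of random sampling operators. We work instead with a perturbation $\mathbf H$ that vanishes on $\Omega$. Regard $\Omega$ as the negative half of a randomly signed set $\Gamma$. A weighted sum of the $|H_{ij}|$ over $\Gamma$ is then unchanged when the signs are inserted. A comparison inequality removes the absolute values, and what remains is a single matrix with independent random signs. We choose the weights so that the resulting error has the same form as the sum being bounded, and can be absorbed into it.

The tools are classical. The auxiliary sample is due to Vapnik and Chervonenkis [11], and our way of averaging it out resembles that of Panchenko [12]. The comparison inequality is a version of the contraction principle [13]. Symmetrization and contraction have been used for approximate matrix completion, for example in [14, 15]. We also borrow the use of row and column norms from [6], and the deletion of one row or column from [8]. The contribution here is the choice of weights, which makes these tools give exact recovery at the optimal rate.

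## 2 Preliminaries

Matrices are bold, and $\mathbf X^*$ is the transpose of $\mathbf X$. We write $\|\mathbf X\|$, $\|\mathbf X\|_F$ and $\|\mathbf X\|_*$ for the spectral, Frobenius and nuclear norms. The inner product $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Tr}(\mathbf X^*\mathbf Y)$ satisfies $\langle\mathbf X,\mathbf Y\rangle\le\|\mathbf X\|\,\|\mathbf Y\|_*$.

The letters $a,b$ denote positions in $\{1,\dots,n\}^2$, and $\mathbf E_a=\mathbf e_i\mathbf e_j^*$ for $a=(i,j)$. A *line* $\ell$ is one of the $2n$ rows and columns, viewed as a set of positions. For an array $x=(x_a)$ and a set $A$ of positions, we put $x(A)=\sum_{a\in A}x_a$. *Random signs* are independent and uniform on $\{-1,1\}$.

Let $\mathbf M=\mathbf U\mathbf\Sigma\mathbf V^*$ be a compact singular value decomposition, and put $\nu=\mu_0r/n\ge1/n$. The diagonal entries of $\mathbf P_U=\mathbf{UU}^*$ and $\mathbf P_V=\mathbf{VV}^*$ are at most $\nu$. As usual, define the complementary orthogonal projections

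$$\mathcal P_T(\mathbf Z)=\mathbf P_U\mathbf Z(\mathbf I-\mathbf P_V)+\mathbf Z\mathbf P_V,\qquad \mathcal P_{T^\perp}(\mathbf Z)=(\mathbf I-\mathbf P_U)\mathbf Z(\mathbf I-\mathbf P_V).$$

Coherence enters the proof through three bounds on the numbers

$$s_a=(\mathbf{UV}^*)_a^2+n^{-2},\qquad k_{ab}=k_{ba}=\langle\mathcal P_T\mathbf E_a,\mathbf E_b\rangle^2 .$$

First, the rows of $\mathbf U$ and $\mathbf V$ have squared norm at most $\nu$, so

$$s_a\le2\nu^2,\qquad s(\ell)\le2\nu. \tag{2.1}$$

Second, $\|\mathcal P_T\mathbf E_{(i,j)}\|_F^2\le\|\mathbf P_U\mathbf e_i\|^2+\|\mathbf P_V\mathbf e_j\|^2\le2\nu$. Together with Cauchy–Schwarz, this gives

$$k_{ab}\le4\nu^2,\qquad \sum_bk_{ab}\le2\nu. \tag{2.2}$$

Third, for every nonnegative array $x$ and every line $\ell$,

$$\sum_{a\in\ell}\sum_bk_{ab}x_b\le2\nu\max_{\ell'}x(\ell'). \tag{2.3}$$

To see this, let $\ell$ be row $h$ and let $b=(i,j)$. Row $h$ of $\mathcal P_T\mathbf E_b$ is the sum of the orthogonal vectors $(\mathbf P_U)_{hi}\,\mathbf e_j^*(\mathbf I-\mathbf P_V)$ and $1_{h=i}\,\mathbf e_j^*\mathbf P_V$. Hence $\sum_{a\in\ell}k_{ab}\le(\mathbf P_U)_{hi}^2+\nu1_{h=i}$. This bound does not depend on $j$, and its sum over $i$ is at most $2\nu$. That proves (2.3) for rows, and columns follow by transposition.

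### 2.1 Useful Theorems

**Theorem 2.1 (Chernoff Bound).** *Let $\Gamma$ contain each element of a finite set $A$ independently with probability $q$. If $0\le x_a\le R$ for all $a\in A$, where $R>0$, then for $t>0$,*

$$\mathbb P\big[x(\Gamma)>2q\,x(A)+Rt\big]\le e^{-t}.$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\,e^{x(\Gamma)/R}\le e^{2qx(A)/R}$. Apply Markov's inequality. □

**Theorem 2.2 (Matrix Rademacher Series [16, Theorem 1.5]).** *Let $\mathbf B_i$ be finitely many fixed $d\times d$ matrices with $\|\sum_i\mathbf B_i\mathbf B_i^*\|\le\sigma^2$ and $\|\sum_i\mathbf B_i^*\mathbf B_i\|\le\sigma^2$. For random signs $\varepsilon_i$ and $\tau>0$,*

$$\mathbb P\Big[\Big\|\sum_i\varepsilon_i\mathbf B_i\Big\|\ge\tau\Big]\le2d\,e^{-\tau^2/(2\sigma^2)}.$$

The case $d=1$ is Hoeffding's inequality.

**Theorem 2.3 (Comparison).** *Let $\mathcal F$ be any fixed set of pairs $(x,c)\in\mathbb R^N\times\mathbb R$. For random signs $\varepsilon_i$,*

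$$\mathbb P\Big[\sum_i\varepsilon_i|x_i|\le c\ \text{ for all }(x,c)\in\mathcal F\Big]\ \ge\ \mathbb P\Big[\sum_i\varepsilon_ix_i\le c\ \text{ for all }(x,c)\in\mathcal F\Big].$$

*Proof.* Insert the absolute values one coordinate at a time. At coordinate $i$, fix the other signs. We are then replacing a system of inequalities $\varepsilon_ix_i\le c'$ by the system $\varepsilon_i|x_i|\le c'$. If the old system holds for both values of $\varepsilon_i$, so does the new one. If it holds for one value, the new one holds for $\varepsilon_i=-1$. Thus the probability never decreases. □

## 3 Setup

Put $q=m/n^2\le1$ and $t=\log(10n^3/\delta)\ge1$. Condition (1.2) becomes

$$q\ge2^{12}\nu t. \tag{3.1}$$

Let $\Gamma$ contain each position independently with probability $q$. Independently of $\Gamma$, give each position a random sign $\varepsilon_a$. From now on the observed set is

$$\Omega=\{a\in\Gamma:\varepsilon_a=-1\},$$

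so each entry is observed independently with probability $q/2$. Our goal is the following inequality.

**Theorem 3.1.** *With probability at least $1-\delta/2$, every matrix $\mathbf H$ that vanishes on $\Omega$ satisfies*

$$\sum_a\sqrt{s_a}\,|H_a|\le\|\mathcal P_{T^\perp}\mathbf H\|_*. \tag{3.2}$$

Since $\sqrt{s_a}>|(\mathbf{UV}^*)_a|$, this gives $|\langle\mathbf{UV}^*,\mathbf H\rangle|<\|\mathcal P_{T^\perp}\mathbf H\|_*$ for every such $\mathbf H\ne0$. That is the usual condition for $\mathbf M$ to be the unique minimizer. Appendix A gives this standard step and the return to a sample of exactly $m$ entries.

## 4 Constructing the Weights

We will apply $\mathcal P_T$ to a matrix with entries $\varepsilon_b\sqrt{w_b}$ on $\Gamma$. Entry $a$ of the result has variance $\sum_{b\in\Gamma}k_{ab}w_b$ over the signs, and we want this to be a small multiple of $w_a$. We therefore define the weights by the equation

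$$w_a=s_a+\frac1{16q\nu}\sum_{b\in\Gamma}k_{ab}w_b\qquad\text{for every position }a. \tag{4.1}$$

Precisely, start from $w=0$ and iterate the right side. The iterates increase to a limit $w^\Gamma$, which solves (4.1) whenever it is finite. Enlarging $\Gamma$ can only increase each iterate, so it can only increase $w^\Gamma$. Set

$$y_a^\Gamma=\min\Big(\sqrt{w_a^\Gamma},\,2\nu\Big).$$

Then $y_a^\Gamma$ is nondecreasing in $\Gamma$, does not depend on the signs, and lies between $\sqrt{s_a}$ and $2\nu$ by (2.1). We omit the superscript when it is $\Gamma$.

The next theorem, proved in Section 5, says that the weights are small.

**Theorem 4.1.** *With probability at least $1-(n^2+2n)e^{-t}$, every position $a$ and every line $\ell$ satisfy*

$$w_a\le4\nu^2,\qquad w(\Gamma\cap\ell)\le32q\nu. \tag{4.2}$$

We now use the randomness of the signs.

**Theorem 4.2.** *With probability at least $1-5n^2e^{-t}$, every $\mathbf H$ that vanishes on $\Omega$ satisfies*

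$$\sum_{a\in\Gamma}y_a|H_a|\le\frac q8\Big(\|\mathcal P_{T^\perp}\mathbf H\|_*+\sum_ay_a|H_a|\Big). \tag{4.3}$$

*Proof.* Fix a set $\Gamma$ satisfying (4.2), so that $y_a^2=w_a$. Let

$$\mathbf G=\sum_{b\in\Gamma}\varepsilon_by_b\mathbf E_b .$$

The two variance matrices of this series are diagonal, with entries $w(\Gamma\cap\ell)\le32q\nu$. By (4.1), the scalar series $(\mathcal P_T\mathbf G)_a$ has variance $\sum_{b\in\Gamma}k_{ab}w_b\le16q\nu y_a^2$. Theorem 2.2 and (3.1) therefore give

$$\|\mathbf G\|\le\frac q8,\qquad |(\mathcal P_T\mathbf G)_a|\le\frac q8\,y_a\quad\text{for all }a,$$

except with probability at most $(2n+2n^2)e^{-t}$. When these bounds hold, every matrix $\mathbf H$ satisfies

$$\sum_{a\in\Gamma}\varepsilon_ay_aH_a=\langle\mathbf G,\mathcal P_{T^\perp}\mathbf H\rangle+\langle\mathcal P_T\mathbf G,\mathbf H\rangle\le\frac q8\Big(\|\mathcal P_{T^\perp}\mathbf H\|_*+\sum_ay_a|H_a|\Big).$$

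This system of inequalities is indexed by all $\mathbf H\in\mathbb R^{n\times n}$, and neither the numbers $y_aH_a$ nor the right sides depend on the signs. By Theorem 2.3, the system with left sides $\sum_{a\in\Gamma}\varepsilon_ay_a|H_a|$ holds with at least the same probability. If $\mathbf H$ vanishes on $\Omega$, every term with $\varepsilon_a=-1$ is zero, and we obtain (4.3).

Including the exception in Theorem 4.1, the failure probability is at most $(3n^2+4n)e^{-t}\le5n^2e^{-t}$. □

It remains to average over the unobserved half of $\Gamma$.

*Proof of Theorem 3.1.* Let $\mathcal A$ be the event in Theorem 4.2. By Markov's inequality, $\mathbb P[\mathcal A^c\mid\Omega]\le1/n$ except with probability at most $5n^3e^{-t}=\delta/2$. Fix an $\Omega$ for which this holds, and put

$$\bar y_a=\mathbb E[y_a\mid\Omega]\ge\sqrt{s_a}\ge1/n.$$

Given $\Omega$, the set $\Gamma$ contains $\Omega$, and it contains each other position independently with probability $q/(2-q)\ge q/2$. Since the weights are nondecreasing in $\Gamma$,

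$$\mathbb E[1_{a\in\Gamma}\,y_a\mid\Omega]=\mathbb P[a\in\Gamma\mid\Omega]\ \mathbb E\big[y_a^{\Gamma\cup\{a\}}\mid\Omega\big]\ge\frac q2\,\bar y_a .$$

Using $y_a\le2\nu$ and $q\ge8\nu$, we get

$$\mathbb E[1_{\mathcal A}1_{a\in\Gamma}\,y_a\mid\Omega]\ge\frac q2\,\bar y_a-\frac{2\nu}n\ge\frac q4\,\bar y_a .$$

Now let $\mathbf H$ be any matrix that vanishes on $\Omega$. Multiply (4.3) by $1_{\mathcal A}$ and take expectations given $\Omega$:

$$\frac q4\sum_a\bar y_a|H_a|\le\frac q8\Big(\|\mathcal P_{T^\perp}\mathbf H\|_*+\sum_a\bar y_a|H_a|\Big).$$

Thus $\sum_a\bar y_a|H_a|\le\|\mathcal P_{T^\perp}\mathbf H\|_*$, which implies (3.2). □

## 5 Proof of Theorem 4.1

*Proof.* For each position $a$, Theorem 2.1 and (2.2) show that

$$\sum_{b\in\Gamma}k_{ab}\le4q\nu+4\nu^2t\le8q\nu, \tag{5.1}$$

except with probability at most $e^{-t}$. For each line $\ell$, the array $z^\ell=\min(w^{\Gamma\setminus\ell},4\nu^2)$ is independent of $\Gamma\cap\ell$. Applying Theorem 2.1 conditionally on $\Gamma\setminus\ell$, and again using $\nu t\le q$, gives

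$$z^\ell(\Gamma\cap\ell)\le2q\,z^\ell(\ell)+4q\nu, \tag{5.2}$$

except with probability at most $e^{-t}$. Assume that all these $n^2+2n$ inequalities hold. The rest of the proof is deterministic.

By (5.1), the coefficients of the $w_b$ in (4.1) sum to at most $1/2$. Since $s_a\le2\nu^2$, no iterate exceeds $4\nu^2$. This proves the first bound in (4.2). By monotonicity, it also shows that $z^\ell=w^{\Gamma\setminus\ell}\le w$.

Fix a line $\ell$, and write $z=z^\ell$ and $d=w-z\ge0$. Subtracting the equations (4.1) for $\Gamma$ and $\Gamma\setminus\ell$ gives

$$d_a=\frac1{16q\nu}\Big(\sum_{b\in\Gamma}k_{ab}d_b+\sum_{b\in\Gamma\cap\ell}k_{ab}z_b\Big).$$

Sum over $a\in\Gamma$, using (5.1) and the symmetry of $k$. The result is $d(\Gamma)\le\frac12d(\Gamma)+\frac12z(\Gamma\cap\ell)$, so $d(\Gamma)\le z(\Gamma\cap\ell)$. By (5.2),

$$w(\Gamma\cap\ell)\le z(\Gamma\cap\ell)+d(\Gamma)\le2z(\Gamma\cap\ell)\le4q\,w(\ell)+8q\nu. \tag{5.3}$$

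Let $B=\max_\ell w(\Gamma\cap\ell)$. Summing (4.1) over a line and applying (2.1) and (2.3) gives

$$w(\ell)\le2\nu+\frac B{8q}.$$

Substituting into (5.3) and maximizing over $\ell$ yields $B\le16q\nu+B/2$. Hence $B\le32q\nu$. □

## 6 Discussion

The closest proofs are those of [7], [9] and [10]. Narasimhan [7] runs the golfing scheme, relying on the estimates of [5], and then adds a second phase of rejection sampling. Hariri [9] bounds the terms of a truncated Neumann series by high trace moments. This takes a cumulant expansion over set partitions, an operator bound for cycles of frame vectors, and a graph-counting argument. Yan et al. [10] build a certificate from U-statistics of all degrees up to order $\log n$. They decouple each degree by a random permutation and iterate a noncommutative Rosenthal inequality in a mixed norm, with a moment order that depends on the degree.

All three also need sampling to be well conditioned on the range of $\mathcal P_T$, and a lemma showing that an approximate certificate suffices.

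None of those steps occurs here. Matrix concentration is applied to the single matrix $\mathbf G$, and uniqueness comes from the term $n^{-2}$ in $s_a$. The repeated use of one sample is confined to equation (4.1). Its coefficients are nonnegative, so there is no cancellation to track, and the scalar Chernoff bound controls it.

The proof also covers $n_1\times n_2$ matrices. Take $n=\max(n_1,n_2)$, $\nu=\mu_0r/\min(n_1,n_2)$ and $q=m/(n_1n_2)$, and pad $\mathbf G$ with zeros when applying Theorem 2.2. Every estimate is unchanged, as is condition (1.2). We have not tried to optimize the constant.

## A Proof that M is the unique minimizer

We deduce Theorem 1.2 from Theorem 3.1. Both steps are standard; compare [2].

Suppose the conclusion of Theorem 3.1 holds. Any feasible matrix other than $\mathbf M$ has the form $\mathbf M+\mathbf H$, where $\mathbf H\ne0$ vanishes on $\Omega$. Let $\mathbf U_1\mathbf\Sigma_1\mathbf V_1^*$ be a compact singular value decomposition of $\mathcal P_{T^\perp}\mathbf H$. Since $\mathbf U^*\mathbf U_1=0$ and $\mathbf V^*\mathbf V_1=0$, the matrix $\mathbf{UV}^*+\mathbf U_1\mathbf V_1^*$ has spectral norm $1$. Pairing it with $\mathbf M+\mathbf H$ and using (3.2) gives

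$$\begin{aligned}\|\mathbf M+\mathbf H\|_*&\ge\|\mathbf M\|_*+\langle\mathbf{UV}^*,\mathbf H\rangle+\|\mathcal P_{T^\perp}\mathbf H\|_*\\&\ge\|\mathbf M\|_*+\sum_a\big(\sqrt{s_a}-|(\mathbf{UV}^*)_a|\big)|H_a|\ >\ \|\mathbf M\|_*.\end{aligned}$$

So in the sampling model of Section 3, unique recovery fails with probability at most $\delta/2$.

Let $f(j)$ be the probability of failure for a uniformly random set of $j$ positions. Adding observations cannot destroy unique recovery, so $f$ is nonincreasing. The set $\Omega$ of Section 3 is uniform given its size, and $\mathbb E|\Omega|=m/2$. By Markov's inequality, $|\Omega|\le m$ with probability at least $1/2$. Therefore

$$\frac\delta2\ge\mathbb E f(|\Omega|)\ge\frac12f(m),$$

which proves Theorem 1.2. □
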